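\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\disteq}{\stackrel{d}{=}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textsc{Kostlan's Theorem for Real Matrices\\ and Dedieu--Shub Measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

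\begin{document}
\maketitle

\begin{abstract}
The squared radii of the eigenvalues of a complex or quaternionic Ginibre matrix form a set of independent gamma variables. We prove a real version of this theorem. Each pair of conjugate eigenvalues is replaced by the two \emph{pivots} (the diagonal of the QR factorization) of its block in the real Schur form, read in a stationary random frame. The squared pivots of an $N\times N$ real Ginibre matrix then form a set of independent gamma variables with parameters $\frac12,1,\dots,\frac N2$. More generally, take any invertible real random matrix that is invariant under left and right rotations and is almost surely not a multiple of an orthogonal matrix. Its set of pivots has the same law in the limit of the unshifted QR algorithm as at the first step. Its spectrum is obtained from this set, and from the sign of the determinant, by an explicit Markov kernel that does not depend on the ensemble.

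We then study Dedieu--Shub measures: families of $UA$-invariant measures on complete flags whose average over $U\in SO(N)$ is uniform. Their complex analogs exist in every dimension. We construct them for all $A\in GL_3(\R)$, and we prove that they do not exist for a nonempty open set of $A\in GL_4(\R)$ with negative determinant. For every $N\geq7$ and either sign of the determinant, we give matrices that have no such family built from real Schur forms.
\end{abstract}

\tableofcontents

\section{Introduction}

Kostlan \cite{Kostlan} found that the moduli of complex Ginibre eigenvalues are distributed as a set of independent variables. Rider \cite{Rider} proved the same for quaternionic matrices, and Dubach \cite{Dubach} gave a Pfaffian proof valid for all radial potentials, leaving the real ensemble aside. For real matrices the statement is false as it stands, since conjugate eigenvalues share their modulus. Moreover the weight in the joint density \cite{Edelman,LehmannSommers} is not radial, and radial statistics are studied through Pfaffian formulas instead (see \cite{ByunLee}). The purpose of this paper is to show that exact independence nevertheless holds, once moduli are replaced by pivots, and to find out how much of the geometry of the complex case comes with it.

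\subsection{Flags, pivots and Schur measures}

A \emph{flag} $F$ is a chain of subspaces $F_1\subset\dots\subset F_N=\R^N$ with $\dim F_p=p$. We write $F^0$ for the standard flag and $\nu$ for the rotation-invariant probability measure on flags. For $g\in GL_N(\R)$, choose an orthogonal matrix $V$ whose first $p$ columns span $F_p$ for every $p$. Write $gV=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal. The \emph{pivots} of $g$ at $F$ are
$$
\rho(g,F)=(\rho_1,\dots,\rho_N)=(R_{11},\dots,R_{NN}).
$$
Thus $\rho_1\cdots\rho_p$ is the factor by which $g$ multiplies volumes in $F_p$, and $\rho(Ug,F)=\rho(g,F)$ for $U$ orthogonal.

At a flag fixed by $g$, the pivots are the moduli of the eigenvalues. A real matrix with non-real eigenvalues fixes no flag, but it preserves natural measures on flags. Assume that $g$ has simple spectrum, and call \emph{block} a real eigenvalue or a pair of conjugate non-real eigenvalues. An ordering $\omega$ of the blocks gives a decomposition $\R^N=E_1\oplus\dots\oplus E_n$ into invariant lines and planes. If $E_j$ is a plane, let $v_j$ be an eigenvector for its eigenvalue $\zeta_j=|\zeta_j|e^{i\theta_j}$, where $0<\theta_j<\pi$. The \emph{Schur flags} of type $\omega$ consist of all the spaces $E_1\oplus\dots\oplus E_j$ together with, for each plane $E_j$, a space
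$$
E_1\oplus\dots\oplus E_{j-1}\oplus\R\,\re(e^{i\alpha_j}v_j).
$$
They are the flags of the orthonormal bases that put $g$ in real Schur form.

\begin{definition}
The Schur measure $m_{g,\omega}$ is the law of this flag when the phases $\alpha_j$ are independent and uniform.
\end{definition}

It is $g$-invariant, because $g$ acts by $\alpha_j\mapsto\alpha_j+\theta_j$.

\begin{fact}\label{pivots}
At a Schur flag, a real eigenvalue $\mu$ has the pivot $|\mu|$. A pair $\zeta,\bar\zeta$ has the two pivots
$$
|\zeta|\sqrt{\frac{H(\alpha+\theta)}{H(\alpha)}},\qquad |\zeta|\sqrt{\frac{H(\alpha)}{H(\alpha+\theta)}},
$$
where $H(\alpha)$ is the squared distance from $\re(e^{i\alpha}v)$ to the sum of the preceding lines and planes. These two pivots are exchangeable under $m_{g,\omega}$.
\end{fact}

The formulas follow from the definition by volumes. For the last claim, $H(\alpha)$ has the form $c_0+c_1\cos(2\alpha+\beta)$, so the reflection $\alpha\mapsto-\alpha-\theta-\beta$ exchanges $H(\alpha)$ and $H(\alpha+\theta)$.

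\subsection{Isotropic matrices and Dedieu--Shub measures}

We call a random matrix $G\in GL_N(\R)$ \emph{isotropic} if its law is invariant under left and right multiplication by $SO(N)$. To avoid trivialities, we also require that $G$ is almost surely not a multiple of an orthogonal matrix. Ginibre matrices will have density proportional to $\exp(-\sum|G_{ij}|^2)$, and $\gamma_s$ denotes a gamma variable with parameter $s$.

Kostlan's theorem has a geometric refinement, due to Dedieu and Shub \cite{DedieuShub}. A generic complex matrix fixes $N!$ flags, one for each ordering of its eigenvalues. Choose one with probability proportional to $\prod_p|\la_p|^{2(N-p)}$. If the matrix is $UA$, with $A$ fixed and $U$ Haar unitary, then the chosen flag is exactly uniform. Following the terminology of Paik \cite{Paik}, we make the following definition.

\begin{definition}
A Dedieu--Shub measure for $A\in GL_N(\R)$ is a joint law of a pair $(U,F)$ such that $U$ is Haar distributed on $SO(N)$, $F$ has law $\nu$, and the conditional law of $F$ given $U$ is almost surely invariant under $UA$.
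\end{definition}

\begin{fact}\label{closed}
The set of matrices that have a Dedieu--Shub measure is closed in $GL_N(\R)$.
\end{fact}

Indeed, the last condition means that $(U,UAF)\disteq(U,F)$. All three conditions pass to weak limits on a compact space.

Dedieu and Shub used their measures to bound the mean logarithms of the eigenvalues from below by the Lyapunov exponents of random products. The real case of this inequality was raised in \cite{BPSW,DedieuShub}, and proved with a dimensional constant in \cite{ACSS}. Existence of the measures is a stronger property, since it gives the inequality with constant one, and a similar inequality for every continuous function on flags. It is known for real $2\times2$ matrices of positive determinant (see \cite{LSSW,PRS}). To our knowledge it had not been decided for real matrices of any size $N\geq3$.

\subsection{Old and new results}

The following table compares the three fields.

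\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{2.4cm}|p{3.3cm}|p{3.4cm}|p{4.7cm}|}
\hline
 & Complex & Quaternionic & Real\\
\hline
Ginibre matrices &
$\{|\la_k|^2\}\disteq\{\gamma_k\}$ \newline \cite{Kostlan} &
$\{|\la_k|^2\}\disteq\{\gamma_{2k}\}$ \newline \cite{Rider,Dubach} &
$\{\rho_k^2\}\disteq\{\gamma_{k/2}\}$ \newline (Corollary \ref{Ginibre})\\
\hline
Isotropic matrices &
$\{|\la_k|\}\disteq\{\rho_k(G,F^0)\}$ \newline \cite{DedieuShub,KieburgKosters} &
$\{|\la_k|\}\disteq\{\rho_k(G,F^0)\}$ \newline (Proposition \ref{quaternion}) &
$\{\rho_k\}\disteq\{\rho_k(G,F^0)\}$ \newline (Theorems \ref{main} and \ref{QR})\\
\hline
Dedieu--Shub measures &
exist for all $N$ \newline \cite{DedieuShub} &
exist for all $N$ \newline (Proposition \ref{quaternion}) &
exist for $N\leq3$; can fail for $N=4$, $\det A<0$ \newline (Theorems \ref{three} and \ref{four})\\
\hline
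\end{tabular}
\end{center}

\begin{itemize}
\item In the real column, $\rho_k$ are the pivots under a Schur measure. The blocks may be ordered by any rule that depends only on the spectrum. Theorem \ref{main} also gives the law of the whole spectrum conditionally on the pivots. Since the law of $\rho(G,F^0)$ depends only on the singular values, this is a real counterpart of the exact relation between singular values and eigenvalues of Kieburg and K\"osters \cite{KieburgKosters}.

\item Theorem \ref{QR} restates the result without any auxiliary randomness. For an isotropic matrix, the diagonal of the triangular factor in the QR algorithm converges in law. As a set, its limit is distributed as its initial value.

\item Theorems \ref{three} and \ref{four} show that four is the smallest dimension in which Dedieu--Shub measures can fail to exist. The counterexample rests on Kostlan's theorem: it gives equality in a convexity inequality, which forces any candidate to be made of Schur measures.

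\item For $N\geq7$, Theorem \ref{seven} rules out constructions from Schur measures, for either sign of the determinant and also for averages over $O(N)$. We do not decide whether unrestricted Dedieu--Shub measures always exist when $N\geq5$, or when $N=4$ and $\det A>0$. Our negative results concern the measures, and are not counterexamples to the inequality between exponents.
\end{itemize}

\section{Pivots of real Schur forms}

For $a\in(0,\infty)^N$ we put
$$
w(a)=\prod_{p=1}^Na_p^{N-p},\qquad \per(a)=\sum_{\sigma\in\mathfrak S_N}w(\sigma a),
$$
where $\sigma$ permutes the coordinates. We write $\tau_p$ for the transposition of $p$ and $p+1$. For $x,y>0$ and $0<\theta<\pi$, let
\begin{equation}\label{kappa}
\kappa_{x,y}(\theta)=\frac2\pi\,\frac{xy\,(x+y)\sin^2\theta}{(x+y)^2-4xy\cos^2\theta}.
\end{equation}

A \emph{matching} $M$ is a set of disjoint pairs in $\{1,\dots,N\}$. The $s=N-2|M|$ remaining indices are called \emph{single}. Given $x\in(0,\infty)^N$, a sign $\eps_k$ for each single index and an angle $\theta_{ij}\in(0,\pi)$ for each pair, we form the list $\la=(\la_1,\dots,\la_N)$ with
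$$
\la_k=\eps_kx_k\quad(k\text{ single}),\qquad
\la_i=\bar\la_j=\sqrt{x_ix_j}\,e^{i\theta_{ij}}\quad(\{i<j\}\in M).
$$
Let $J(\la)=\prod|\la_i-\la_j|$, the product being over all $i<j$ with $\{i,j\}\notin M$. For $\eta=\pm1$ we define a positive measure on such lists by
\begin{equation}\label{W}
W^\eta_M(x;\Phi)=2^{1-s}\sum_{\eps\,:\,\prod\eps_k=\eta}\ \int\Phi(\la)\,J(\la)\prod_{\{i,j\}\in M}\kappa_{x_i,x_j}(\theta_{ij})\,\dd\theta_{ij}.
\end{equation}
An empty product of signs equals $1$. The total mass is denoted by $W^\eta_M(x)$, and is continuous in $x$.

\subsection{Fixed flags and rotating planes}

Fix $A\in GL_N(\R)$. Consider the manifold of partial flags $E$ with successive quotients of dimensions $d_1,\dots,d_n$. For each $E$, choose an adapted orthonormal frame $V$ and write $AV=QR$. The matrices $U\in O(N)$ such that $UAE=E$ are
$$
U=VhQ^T,\qquad h\in O(d_1)\times\dots\times O(d_n).
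$$
For these, $V^TUAV=hR$ is block upper triangular, with diagonal blocks $B_j=h_jR_j$. The next formula is the one used in \cite{DedieuShub,ACSS}. We recall its proof, which is the same over the three fields.

\begin{lemma}\label{area}
With all invariant measures normalized to be probability measures, and for $\Phi\geq0$ measurable,
$$
\int_{O(N)}\sum_{E:\,UAE=E}\Phi(U,E)\,\dd U=\iint\Phi(VhQ^T,E)\prod_{i<j}\ \prod_{\la\in\mathrm{Spec}B_i,\ \mu\in\mathrm{Spec}B_j}\Big|1-\frac\mu\la\Big|\ \dd h\,\dd E.
$$
\end{lemma}

\begin{proof}
The pairs $(U,E)$ with $UAE=E$ form a manifold fibered over the partial flags. Let $\mathcal D$ be the derivative of the action of $UA$ at $E$. A tangent vector is a pair $(YU,\xi)$, with $Y$ skew-symmetric and $Y\cdot E+\mathcal D\xi=\xi$. Split $Y$ into its component in the Lie algebra of the stabilizer of $E$ and the orthogonal component, which we identify with $Y\cdot E$. In this splitting, $\dd U$ is the product of $\dd h$ and $\dd E$. The first component is free, and the second equals $(I-\mathcal D)\xi$. Hence the projection $(U,E)\mapsto U$ has Jacobian $|\det(I-\mathcal D)|$. Finally, $\mathcal D$ is block triangular, with diagonal blocks $X\mapsto B_jXB_i^{-1}$ for $i<j$. The area formula gives the claim.
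\end{proof}

The following computation is the reason why pivots are the right variables. The kernel that comes out is the one in the elliptic term of Selberg's trace formula \cite{Selberg}. What matters here is that it depends on a matrix only through its pivots.

\begin{lemma}\label{plane}
Let $R\in GL_2(\R)$ have positive determinant, let $h$ be a uniform rotation, and put $B=hR$. If $B$ has non-real eigenvalues $re^{\pm i\theta}$, draw a line $L$ from its Schur measure. On this event, $(L,\theta)$ has density
$$
\frac{\kappa_{a_1,a_2}(\theta)}{a_1},\qquad (a_1,a_2)=\rho(R,L),
$$
with respect to $\dd\nu(L)\,\dd\theta$.
\end{lemma}

\begin{proof}
We compute the density at a given line, in an orthonormal basis whose first vector spans that line. In this basis $B=h_\phi\left(\begin{smallmatrix}a_1&b\\0&a_2\end{smallmatrix}\right)$, where $h_\phi$ is the rotation by a uniform angle $\phi$.

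Let $(z,1)$ be an eigenvector for $\zeta=re^{i\theta}$, so that $\zeta=B_{21}z+B_{22}$. The line spanned by $\re(e^{i\alpha}(z,1))$ has inverse slope $\re z-\im z\tan\alpha$. This is a Cauchy variable of scale $|\im z|$, whereas $\nu$ gives a standard Cauchy variable. Comparing the two densities at infinity, the Schur measure has density
$$
|\im z|=\frac{r\sin\theta}{|B_{21}|}=\frac{r\sin\theta}{a_1|\sin\phi|}
$$
at our line.

Put $S=a_1+a_2$ and $c=2r\cos\theta$, so that $|c|<2r\leq S$. The trace equation $S\cos\phi+b\sin\phi=c$ has two solutions $\phi_\pm$. At both, the derivative of the left side has modulus $\Delta=\sqrt{S^2+b^2-c^2}$, and
$$
\sin\phi_\pm=\frac{bc\pm S\Delta}{S^2+b^2},\qquad \sin\phi_+\sin\phi_-=\frac{c^2-S^2}{S^2+b^2}<0 .
$$
Therefore $|\sin\phi_+|^{-1}+|\sin\phi_-|^{-1}=2S\Delta/(S^2-c^2)$. The density is
$$
\frac1{2\pi}\cdot\frac{r\sin\theta}{a_1}\cdot\frac{2S\Delta}{S^2-c^2}\cdot\frac{2r\sin\theta}{\Delta}.
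$$
The entry $b$ has disappeared, and $r^2=a_1a_2$ gives the result.
\end{proof}

We write $\la^\omega$ for the list of eigenvalues in the order $\omega$, each pair starting with its element in the upper half-plane. The letter $D$ will always denote a matching whose pairs have the form $\{p,p+1\}$.

\begin{proposition}[Averaged Schur measures]\label{master}
Let $A\in GL_N(\R)$ and $\eta=\sgn\det A$. Then $UA$ has simple spectrum for almost every $U\in SO(N)$. For $\Phi\geq0$ measurable,
$$
\int_{SO(N)}\sum_\omega\int\Phi(F,\la^\omega)\,\dd m_{UA,\omega}(F)\,\dd U
=\int\sum_D\frac{W^\eta_D\big(a;\Phi(F,\cdot)\big)}{2^{|D|}\,w(a)}\,\dd\nu(F),
$$
where $a=\rho(A,F)$.
\end{proposition}

\begin{proof}
For the first claim we may take $A$ diagonal. If $U$ is a signed cyclic permutation, the characteristic polynomial of $UA$ is $z^N\pm\det A$. So its discriminant is a nonzero analytic function on $SO(N)$.

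Fix $D$. The orderings that place the conjugate pairs at the positions $D$ correspond to the fixed partial flags of that type whose $2\times2$ blocks have non-real spectrum. We apply Lemma \ref{area}. Passing to $SO(N)$ gives a factor $2$ and the constraint $\det h=\eta$. A block of size one is $\eps_ka_k$, with a uniform sign. A block of size two can have non-real spectrum only if $h_j$ is a rotation, which has probability $\frac12$. By Lemma \ref{plane}, a block at $\{p,p+1\}$ then contributes a uniform line and the factor $\kappa_{a_p,a_{p+1}}/a_p$. A uniform partial flag, refined by uniform lines, has law $\nu$. Finally, the Jacobian in Lemma \ref{area} equals
$$
\frac{J(\la)}{w(a)}\prod_{\{p,p+1\}\in D}a_p .
$$
The product of these factors is the stated one.
\end{proof}

\begin{corollary}\label{generic}
Assume that $A$ is not a multiple of an orthogonal matrix. Then its pivots are distinct at $\nu$-almost every flag, and the blocks of $UA$ have distinct moduli for almost every $U$. Given the number of conjugate pairs, their arguments have a joint density.
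\end{corollary}

\begin{proof}
Let $n\in\R^N$ be nonzero, with $\sum n_p=0$. The function $\sum n_p\log\rho_p(A,F)$ is analytic in $F$. It is not constant, since the flags built on singular vectors give all permutations of the singular values as pivots. So it vanishes only on a null set. The claims now follow from Proposition \ref{master}.
\end{proof}

We also need a classical symmetry, equivalent to the Weyl invariance of Harish-Chandra's spherical functions (see \cite{Helgason}).

\begin{lemma}\label{symmetry}
Let $a=\rho(A,F)$, where $F$ has law $\nu$. The law of $a$, multiplied by $1/w(a)$, is invariant under permutations. In particular, if $x$ is the decreasing rearrangement of $a$ and its coordinates are distinct, then
\begin{equation}\label{order}
\Pb(a=\sigma x\mid x)=\frac{w(\sigma x)}{\per(x)}.
\end{equation}
\end{lemma}

\begin{proof}
To treat $\tau_p$, condition on all the $F_i$ with $i\neq p$. This reduces the claim to a $2\times2$ matrix $B$ and a uniform line $L$. The map $L\mapsto BL$ has derivative of modulus $a_2/a_1$. The matrix $|\det B|\,B^{-1}$ has the same singular values as $B$, and its pivots at $BL$ are $(a_2,a_1)$. Hence $\E f(a_1,a_2)=\E[f(a_2,a_1)\,a_2/a_1]$ for every $f\geq0$. Taking $f(u,v)=\psi(u,v)/u$ gives $\E[\psi(a_1,a_2)/a_1]=\E[\psi(a_2,a_1)/a_1]$.
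\end{proof}

\subsection{A sum rule for matchings}

In the complex and quaternionic cases, integration over the arguments turns the Vandermonde factor into a permanent. In the real case the same happens after summing over all matchings.

\begin{proposition}\label{sumrule}
For every $x\in(0,\infty)^N$ and $\eta=\pm1$,
$$
\sum_MW_M^\eta(x)=\per(x).
$$
\end{proposition}

\begin{proof}
Let $u>v>0$ and $q=v/u$. Summing a geometric series gives
$$
\kappa_{u,v}(\theta)=\frac{2v}{\pi}\sin\theta\sum_{n\geq0}q^n\sin(2n+1)\theta .
$$
Thus, for $n\geq1$,
\begin{equation}\label{moments}
\int_0^\pi\frac{\sin n\theta}{\sin\theta}\,\kappa_{u,v}(\theta)\,\dd\theta=v\,q^{(n-1)/2}\,\mathbf 1_{n\text{ odd}} .
\end{equation}
The polynomials $S_{jk}=(z^kz'^j-z^jz'^k)/(z-z')$, for $0\leq j<k$, form a basis of the symmetric polynomials in $z,z'$. For arbitrary $u,v$, define a linear form by
$$
\mathcal L_{u,v}[S_{jk}]=u^jv^k\,\mathbf 1_{k-j\text{ odd}} .
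$$
By (\ref{moments}), if $u>v$ then $\mathcal L_{u,v}[P]=\int P(\zeta,\bar\zeta)\kappa_{u,v}(\theta)\dd\theta$, where $\zeta=\sqrt{uv}\,e^{i\theta}$. On the basis $S_{jk}$ one checks that
\begin{equation}\label{reflection}
\mathcal L_{v,u}[P]=\mathcal L_{u,v}[P]+\frac{u-v}2\big(P(u,v)+P(-u,-v)\big).
\end{equation}
(This is a form of the classical identity between discrete series and finite-dimensional characters of $GL_2(\R)$.)

We may assume that $x_1>\dots>x_N$. To a signed matching $\Gamma=(M,\eps)$ we attach a polynomial $K_\Gamma$, in the variables $x_k$ for $k$ single and $z_i$ for $i$ matched. It is the product of the following factors:
\begin{itemize}
\item $x_k-\eps_k\eps_lx_l$, for two single indices $k<l$;
\item $(z_i-\eps_kx_k)(z_j-\eps_kx_k)$, for a pair $\{i,j\}$ and a single index $k$;
\item $(z_i-z_k)(z_i-z_l)(z_j-z_k)(z_j-z_l)$, for two distinct pairs $\{i,j\}$ and $\{k,l\}$.
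\end{itemize}
It is symmetric in the two variables of each pair, and equals $J(\la)$ when $z_i=\la_i$. So the term of (\ref{W}) indexed by $\Gamma$ is the polynomial
$$
Z_\Gamma(x)=2^{1-s}\Big(\bigotimes_{\{i<j\}\in M}\mathcal L_{x_i,x_j}\Big)[K_\Gamma].
$$
Let $Z$ be the sum of the $Z_\Gamma$ over all $\Gamma$ with $\prod\eps_k=\eta$. We prove three properties of $Z$, which together give $Z=\per$.

\smallskip\noindent\emph{$Z$ is a linear combination of the monomials $w(\sigma x)$.} Up to sign, $K_\Gamma$ is a Vandermonde determinant divided by $\prod_{M}(z_i-z_j)$. Its Laplace expansion distributes the exponents $0,\dots,N-1$ among the blocks. A single index receives a power of its variable. A pair receives some $S_{jk}$, which $\mathcal L$ sends to zero or to a monomial with exponents $j$ and $k$.

\smallskip\noindent\emph{The coefficient of $w(x)$ is $1$.} If $\{i<j\}\in M$, then $x_i$ has a smaller exponent than $x_j$ in every monomial of $Z_\Gamma$. So only $M=\emptyset$ contributes. There are $2^{N-1}$ admissible choices of signs, and each contributes $2^{1-N}$.

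\smallskip\noindent\emph{$Z$ is symmetric.} Fix $\tau=\tau_p$, and suppose first that $\{p,p+1\}$ is a pair of $\Gamma$. Let $\Gamma^+$ and $\Gamma^-$ be obtained by making $p$ and $p+1$ single, both with sign $+$ or both with sign $-$. This does not change the product of the signs. The factor $x_p-x_{p+1}$ gives $\tau Z_{\Gamma^\pm}=-Z_{\Gamma^\pm}$, while (\ref{reflection}) gives
$$
\tau Z_\Gamma=Z_\Gamma+2Z_{\Gamma^+}+2Z_{\Gamma^-}.
$$
Hence $Z_\Gamma+Z_{\Gamma^+}+Z_{\Gamma^-}$ is invariant under $\tau$.

For all the remaining signed matchings, $\tau Z_\Gamma=Z_{\tau\Gamma}$. Indeed, relabeling by $\tau$ preserves the order within each pair. It also preserves the order of the single indices, unless $p$ and $p+1$ are both single with opposite signs. In that case their factor is $x_p+x_{p+1}$, which is symmetric.
\end{proof}

\subsection{Kostlan's theorem}

\begin{theorem}\label{main}
Let $G$ be isotropic and $\eta=\sgn\det G$. Choose an ordering $\omega$ of its blocks, with probabilities that depend only on the spectrum, and draw $F$ from $m_{G,\omega}$.
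\begin{enumerate}
\item[(i)] The following identity in distribution holds between sets:
$$
\{\rho_p(G,F)\}_{p=1}^N\disteq\{\rho_p(G,F^0)\}_{p=1}^N .
$$
\item[(ii)] Let $x_1>\dots>x_N$ be the pivots at $F$ in decreasing order, and let $M$ match the two pivots of each conjugate pair. Conditionally on $x$ and $\eta$, the matching $M$ and the spectrum of $G$ have the joint law
$$
W^\eta_M(x;\cdot)/\per(x).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on the singular values and on $\eta$. Then $G=U_1AU_2$, with $A$ fixed and $U_1,U_2$ independent and Haar distributed on $SO(N)$. The vector $\rho(G,F^0)$ is distributed as the pivots of $A$ at a uniform flag. By Lemma \ref{symmetry} and Corollary \ref{generic}, its law is
$$
\int\sum_\sigma w(\sigma x)\,\delta_{\sigma x}\ \dd\mathcal A(x)
$$
for some measure $\mathcal A$ on strictly decreasing vectors. Its decreasing rearrangement thus has law $\per(x)\,\dd\mathcal A(x)$.

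Conjugation by $U_2$ lets us replace $G$ by $UA$ when studying Schur flags. Let $c(\la^\omega)$ be the probability of choosing $\omega$, and let $f(x,M,\mathrm{Spec})\geq0$ be a test function. Proposition \ref{master} gives
$$
\E f=\int\sum_\sigma\sum_D2^{-|D|}\,W_D^\eta(\sigma x;cf)\ \dd\mathcal A(x).
$$
To give $(\sigma,D)$ is to give a matching $M$ of the coordinates of $x$, an ordering of its blocks, and an order within each pair. Since $\kappa_{u,v}=\kappa_{v,u}$, the orders within the pairs do not affect the summand, and they cancel the factor $2^{-|D|}$. Summing over the orderings of the blocks replaces $c$ by $1$. Hence
$$
\E f=\int\sum_M\frac{W_M^\eta(x;f)}{\per(x)}\ \per(x)\,\dd\mathcal A(x).
$$
By Proposition \ref{sumrule} the inner sum defines a probability measure for each $x$. This proves both claims.
\end{proof}

For Gaussian matrices the theorem can be stated in terms of the eigenvalues alone.

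\begin{corollary}\label{Ginibre}
Let $G$ be a real Ginibre matrix. With $F$ as above,
$$
\{\rho_p(G,F)^2\}_{p=1}^N\disteq\{\gamma_{1/2},\gamma_{1},\dots,\gamma_{N/2}\},
$$
where the gamma variables are independent. Conditionally on the spectrum, the set of pivots is obtained as follows. Each real eigenvalue $\mu$ gives $|\mu|$. Each pair $\zeta,\bar\zeta$ gives, independently of the others, the two numbers
$$
\sqrt{|\zeta|^2+\frac{v^2}4}\ \pm\ \frac v2,\qquad\text{where $v>0$ has density proportional to }\ \frac{e^{-v^2}}{v^2+4(\im\zeta)^2}.
$$
\end{corollary}

\begin{proof}
By Gram--Schmidt, the variables $\rho_p(G,F^0)^2$ are independent, with laws $\gamma_{(N+1-p)/2}$, and they are independent of $\eta$. This gives the first claim, and shows that $x$ has density proportional to $\per(x)e^{-\sum x_i^2}$. Multiply this by the kernel in (ii). For a pair $\{i<j\}$, put $d=x_ix_j=|\zeta|^2$ and $v=x_i-x_j$. Then
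$$
e^{-x_i^2-x_j^2}\,\kappa_{x_i,x_j}(\theta)\,\dd x_i\,\dd x_j=\frac2\pi\,\frac{(\im\zeta)^2\,e^{-2d}\,e^{-v^2}}{v^2+4(\im\zeta)^2}\,\dd d\,\dd v,
$$
and $J(\la)$ does not involve $v$.
\end{proof}

Integrating out $v$ produces the complementary error function in the joint density of \cite{Edelman,LehmannSommers}.

\subsection{High powers and the QR algorithm}

The unshifted QR algorithm starts from $G_0=G$. It factorizes $G_t=Q_tR_t$, where $R_t$ has positive diagonal, and sets $G_{t+1}=R_tQ_t$. The matrix $V_t=Q_0\cdots Q_{t-1}$ is a frame of the flag $G^tF^0$, and $GV_t=V_{t+1}R_t$. So the diagonal of $R_t$ is $\rho(G,G^tF^0)$. For a generic complex matrix it converges to the moduli of the eigenvalues. For a real matrix it keeps oscillating at each conjugate pair.

\begin{theorem}\label{QR}
Let $G$ be isotropic. As $t\to\infty$, the diagonal of $R_t$ converges in distribution. The set of entries of the limit has the same law as the set of diagonal entries of $R_0$.
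\end{theorem}

\begin{proof}
By Corollary \ref{generic}, the blocks can almost surely be put in strictly decreasing order of modulus. Call this ordering $\omega$. Consider the subspace of $\bigwedge^p\R^N$ that corresponds to the eigenvalues of $\bigwedge^pG$ of largest modulus. If $p=\dim(E_1\oplus\dots\oplus E_j)$, it is the top exterior power of that space. If $p$ falls in the middle of a plane $E_j$, it is the wedge of $E_j$ with the top exterior power of $E_1\oplus\dots\oplus E_{j-1}$.

The law of $G$ is invariant under conjugation by rotations. So the Pl\"ucker vector of $F^0_p$ almost surely has a nonzero component in this subspace, for every $p$. These components define a Schur flag, with phases $\alpha^0$. The distance from $G^tF^0$ to the Schur flag with phases $\alpha^0+t\theta$ then tends to zero.

We work on the event that there are $m$ conjugate pairs. Let $f$ be a bounded continuous function of the pivots, and let $f_G(\alpha)$ be its value at the Schur flag with phases $\alpha^0+\alpha$. For $k\in\mathbb Z^m\setminus\{0\}$, the variable $k\cdot\theta$ has a density by Corollary \ref{generic}. The Riemann--Lebesgue lemma gives $\E[\varphi(G)e^{itk\cdot\theta}]\to0$ for every bounded $\varphi$. The Fej\'er means of $f_G$ are bounded by $\|f\|_\infty$, and converge uniformly for each $G$. It follows that $\E f_G(t\theta)$ converges to the expectation of the mean value of $f_G$.

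Thus the diagonal of $R_t$ converges in law to $\rho(G,F)$, with $F$ drawn from $m_{G,\omega}$. Theorem \ref{main} concludes the proof.
\end{proof}

\subsection{Other classical ensembles}

Independence holds whenever the pivots at the standard flag are independent. This covers the real versions of the three families considered in \cite{Dubach}. Pivots at $F^0$ multiply, as independent vectors, under products of independent isotropic matrices. Inversion reverses their order and inverts them, in law. In each case below, the squared Schur pivots therefore form a set of independent variables indexed by $k=1,\dots,N$.
\begin{itemize}
\item \textbf{Products of $n$ independent real Ginibre matrices.} The $k$-th variable is a product of $n$ independent copies of $\gamma_{k/2}$.
\item \textbf{The real spherical ensemble $G_1^{-1}G_2$.} The $k$-th variable is a ratio $\gamma_{k/2}/\gamma'_{(N+1-k)/2}$ of independent variables.
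\item \textbf{$N\times N$ corners of Haar matrices in $O(N+n)$.} The $k$-th variable has the beta law with parameters $\frac k2,\frac n2$, by the triangular decomposition of the matrix beta distribution \cite[Section 3.3]{Muirhead}.
\end{itemize}

\section{Dedieu--Shub measures}

Theorem \ref{main} says that a Schur flag and a uniform flag cannot be told apart by their unordered pivots. We now ask whether an invariant random flag can be exactly uniform.

\subsection{Dimensions two and three}

Suppose that the ordering is chosen with probabilities $c(\la^\omega)$. By Proposition \ref{master}, the flag then has density
\begin{equation}\label{density}
\frac1{w(a)}\sum_D2^{-|D|}\,W_D^\eta(a;c)
\end{equation}
with respect to $\nu$, and we want this to equal $1$.

For $N=2$ and $\eta=1$, put the eigenvalue of larger modulus first when the spectrum is real. The density is $\big((a_1-a_2)_++\min(a_1,a_2)\big)/a_1=1$, which recovers the known case. For $N=2$ and $\eta=-1$, the choice $c=|\la_1|/(|\la_1|+|\la_2|)$ works. For $N=3$, define
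$$
\psi(a)=a_1^2a_2-\tfrac12\,a_1a_2\min(a_1,a_2)-\tfrac12\,a_1^2\min(a_2,a_3).
$$
Each subtracted term is at most $\frac12a_1^2a_2$, so $\psi\geq0$.

\begin{theorem}\label{three}
Every $A\in GL_3(\R)$ has a Dedieu--Shub measure. It is obtained by drawing $F$ from $m_{UA,\omega}$, where $\omega$ is chosen as follows.
\begin{itemize}
\item If the spectrum is $\{\zeta,\bar\zeta,\mu\}$, put the pair first with probability $|\zeta|^2/(|\zeta|^2+\mu^2)$.
\item If the spectrum is real, choose the ordering $(\la_1,\la_2,\la_3)$ with probability proportional to $\psi(|\la_1|,|\la_2|,|\la_3|)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\{i,j,k\}=\{1,2,3\}$. The kernel $\kappa_{a_i,a_j}$ has mass $\min(a_i,a_j)$, and $\cos\theta$ has mean zero under it. So the matching with the single pair $\{i,j\}$ has weight
$$
W^\eta_{ij}(a)=\min(a_i,a_j)\,(a_ia_j+a_k^2).
$$
Averaging the Vandermonde product over the signs gives $W^\eta_\emptyset(a)=x_2(x_1^2-x_3^2)$, where $x$ is the decreasing rearrangement of $a$. This is nonzero at the moduli of a simple real spectrum, since these cannot all be equal.

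The two nonempty choices of $D$ contribute
$$
\tfrac12\min(a_1,a_2)\,a_1a_2+\tfrac12\min(a_2,a_3)\,a_1^2=w(a)-\psi(a)
$$
to the sum in (\ref{density}). Summing this identity over the permutations of $a$ gives $W^\eta_{12}+W^\eta_{13}+W^\eta_{23}$ on the left. By Proposition \ref{sumrule}, it follows that $\sum_\sigma\psi(\sigma a)=W^\eta_\emptyset(a)$. The probability of a real ordering is therefore $\psi(a)/W^\eta_\emptyset(a)$, and $D=\emptyset$ contributes $\psi(a)$. The density (\ref{density}) is identically $1$.
\end{proof}

\subsection{Matrices with one small singular value}

In the rest of this section $N\geq4$ and
$$
A=\diag(\eta\delta,1,\dots,1),\qquad 0<\delta<1 .
$$
If $\xi$ is the first row of a frame of $F$, the pivots $a=\rho(A,F)$ satisfy
$$
(a_1\cdots a_p)^2=1-(1-\delta^2)(\xi_1^2+\dots+\xi_p^2).
$$
Under $\nu$ the vector $\xi$ is uniform on the sphere. So $a$ has a positive density on
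$$
\Sigma_\delta=\{a\in(0,1)^N:\ a_1\cdots a_N=\delta\}.
$$
By Proposition \ref{master}, the eigenvalues of $g=UA$ almost surely lie in the open unit disk.

The matrix $g$ belongs to the class of linear maps $B$ of Euclidean spaces such that
$$
\|u\|^2-\|Bu\|^2=\ell(u)^2
$$
for some linear form $\ell$. This class is stable under transposition, since it is defined by a condition on singular values. It is stable under restriction to invariant subspaces, and hence also under passing to quotients. By polarization, if $u,v$ are eigenvectors of $B$ with eigenvalues $\mu,\zeta$, then
\begin{equation}\label{Gram}
(1-\mu\zeta)\ u\cdot v=\ell(u)\,\ell(v),
\end{equation}
where the dot is the bilinear product. Taking $u=\bar v$ shows that $\ell(v)\neq0$ when $|\zeta|<1$. These are elementary cases of the model theory of contractions with rank one defect \cite{NagyFoias}.

\begin{lemma}\label{rankone}
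For almost every $U$, the law of the two pivots of a pair $\zeta,\bar\zeta$ under $m_{g,\omega}$ depends only on $\zeta$. In particular it does not depend on $\omega$.
\end{lemma}

\begin{proof}
Pass to the quotient by the preceding blocks, and normalize the eigenvector so that $\ell(v)=1$. This only rescales $H$ and shifts the uniform phase in Fact \ref{pivots}. By (\ref{Gram}),
\[
2H(\alpha)=\frac1{1-|\zeta|^2}+\re\frac{e^{2i\alpha}}{1-\zeta^2}.\qedhere
\]
\end{proof}

We say that a Dedieu--Shub measure is \emph{of Schur type} if the conditional law of $F$ given $U$ is almost surely a mixture of the measures $m_{UA,\omega}$. The weights may depend on $U$ in any measurable way. For such a measure, let $a$ be the vector of pivots and $D$ the positions of the conjugate pairs. Let $x$ and $M$ be defined as in Theorem \ref{main}.

\begin{lemma}\label{constraints}
A Dedieu--Shub measure of Schur type for $A$ has the following properties.
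\begin{enumerate}
\item[(a)] $\Pb(a=\sigma x\mid x)=w(\sigma x)/\per(x)$.
\item[(b)] Conditionally on $x$, the matching $M$ has probability $W^\eta_M(x)/\per(x)$.
\item[(c)] On the event $\{p,p+1\}\in D$, replacing $a$ by $\tau_pa$ preserves the joint law of $(a,D,x,M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (a) is (\ref{order}), since $F$ is uniform. By Lemma \ref{rankone} and the independence of the phases, the law of $(x,M)$ under $m_{g,\omega}$ does not depend on $\omega$. We may therefore compute it with the blocks in decreasing order of modulus, and Theorem \ref{main} gives (b). Property (c) holds under each $m_{g,\omega}$, by Fact \ref{pivots}.
\end{proof}

\subsection{Dimension four}

\begin{theorem}\label{four}
If $0<\delta<3-2\sqrt2$, the matrix $A=\diag(-\delta,1,1,1)$ has no Dedieu--Shub measure. The same holds for every matrix in some neighborhood of $A$.
\end{theorem}

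\begin{proof}
The second claim follows from the first and Fact \ref{closed}. Suppose that a Dedieu--Shub measure exists. Since $g=UA$ has negative determinant, it has at most one conjugate pair. By Corollary \ref{generic}, almost surely its blocks have distinct moduli, and the argument $\theta$ of the pair, if there is one, is not a rational multiple of $\pi$.

\medskip\noindent\emph{Step 1: the invariant measures of $g$.} By Poincar\'e's theorem, they are carried by recurrent flags. Let $g_+$ act on each $E_j$ as multiplication by the modulus of the block. Decompose the Pl\"ucker vector of $F_p$ along the eigenspaces of $\bigwedge^pg_+$. Under iteration of $g$ these components grow at different exponential rates, so for a recurrent flag only one of them is nonzero. Then $F_p$ is invariant under $g_+$, that is, $F_p=\bigoplus_j(F_p\cap E_j)$.

If the spectrum is real, the recurrent flags are thus the fixed flags. Otherwise they form finitely many circles. On each circle, the line $\R\re(e^{i\alpha}v)$ enters the flag at some position $p$, and the invariant plane is completed at a position $p'>p$. The two real eigenvectors enter at the other positions. The matrix $g$ acts on the circle by an irrational rotation. So the ergodic measures are obtained by taking $\alpha$ uniform on one circle. They are Schur measures exactly when $p'=p+1$.

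\medskip\noindent\emph{Step 2: the measure is of Schur type.} Consider the function
$$
\mathcal E(F)=\sum_{j=1}^4\big(\log\rho_j(A,F)\big)^2 .
$$
By Lemma \ref{rankone}, it has the same integral $e(g)$ under all Schur measures of $g$. We claim that its integral is strictly larger on every circle with $p'>p+1$.

The pivot at $p$ is the first pivot of the pair at a Schur flag, namely one in which the same real eigenvectors come before the pair. Likewise, the pivot at $p'$ is the second pivot of the pair at another Schur flag. By Lemma \ref{rankone}, these two positions contribute as much as the pair contributes to $e(g)$.

Suppose that a real eigenvector $u$, with eigenvalue $\mu$, enters at position $j$. Then
$$
\rho_j=|\mu|\,\frac{n(\alpha+\theta)}{n(\alpha)},\qquad n(\alpha)=\dist(u,F_{j-1}).
$$
Hence $\log\rho_j$ has mean $\log|\mu|$. Its mean square is at least $(\log|\mu|)^2$, the contribution of $\mu$ to $e(g)$. As the rotation is irrational, equality holds only if $n$ is constant.

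Take $j=p+1$, and pass to the quotient by the invariant subspace $F_{p-1}$. Some line of the invariant plane is orthogonal to $u$. If $n$ were constant, all of them would be, and $u\cdot v$ would vanish. This contradicts (\ref{Gram}), and the claim follows.

On the other hand, Theorem \ref{main}(i) gives
$$
\int e(UA)\,\dd U=\int\mathcal E\,\dd\nu=\E\,\mathcal E(F),
$$
the second equality holding because $F$ is uniform. The circles with $p'>p+1$ must therefore have weight zero almost surely.

\medskip\noindent\emph{Step 3: one arrangement is not produced often enough.} We can now use Lemma \ref{constraints}. Consider the event
$$
\mathcal Z=\{\min(a_1,a_3)>\max(a_2,a_4)\}.
$$
Call $M$ \emph{mixed} if it consists of one pair $\{i,j\}$ with $i\leq2<j$. On $\mathcal Z$, either $M$ is empty, or $D$ consists of one pair $\{p,p+1\}$ and $M$ is mixed. In the second case $\tau_pa$ does not satisfy the condition defining $\mathcal Z$. By (c),
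$$
\Pb(\mathcal Z\mid x)\leq\Pb(M=\emptyset\mid x)+\tfrac12\,\Pb(M\text{ mixed}\mid x).
$$
By (a) and (b), this reads
\begin{equation}\label{necessary}
\sum_{\sigma:\ \sigma x\in\mathcal Z}w(\sigma x)\ \leq\ W^{-}_\emptyset(x)+\frac12\sum_{i\leq2<j}W^{-}_{ij}(x)
\end{equation}
for almost every decreasing $x\in\Sigma_\delta$.

Since $\delta<(\sqrt2-1)^2$, we can write $\delta=c^4q^2$ with $0<c<1$ and $0<q<\sqrt2-1$. By continuity, (\ref{necessary}) holds at $x=c\,(1,1,q,q)$. By homogeneity, it holds at $x=(1,1,q,q)$.

At this point the left side equals $4q^2$. A nonzero term of $W_\emptyset^{\eta}$ requires $\eps_1\neq\eps_2$ and $\eps_3\neq\eps_4$, which forces $\eta=1$. Hence $W^-_\emptyset=0$. For a mixed matching, the real eigenvalues are $1$ and $-q$, up to a global sign, and $\zeta=\sqrt q\,e^{i\theta}$. By (\ref{moments}), the integrals of $1$, $\cos\theta$ and $4\cos^2\theta$ against $\kappa_{1,q}$ are $q$, $0$ and $q(1+q)$. Therefore
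\begin{align*}
W^-_{ij}&=(1+q)\int|\zeta-1|^2\,|\zeta+q|^2\,\kappa_{1,q}(\theta)\,\dd\theta\\
&=(1+q)\,q\,\big(q(1+q)^2-q^2(1+q)\big)=q^2(1+q)^2 .
\end{align*}
Inequality (\ref{necessary}) becomes $4q^2\leq2q^2(1+q)^2$. This means $q\geq\sqrt2-1$, a contradiction.
\end{proof}

\subsection{Higher dimensions}

In higher dimensions a similar obstruction appears for both signs of the determinant. Its source is that three distinct real numbers cannot have the same modulus.

\begin{theorem}\label{seven}
Let $N\geq7$ and $0<\delta<5^{7-2N}$. The matrices $\diag(\pm\delta,1,\dots,1)$ have no Dedieu--Shub measure of Schur type. This remains true if $U$ is Haar distributed on $O(N)$ instead of $SO(N)$.
\end{theorem}

\begin{proof}
Suppose that there is one. Choose $0<q<\frac15$ and $0<c<1$ such that $c^Nq^{2N-7}=\delta$, and put
$$
y^*=c\,(q,q^2,1,q,q^2,1,q,\underbrace{q^2,\dots,q^2}_{N-7})\in\Sigma_\delta .
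$$
Let $I$ be the set of $p\in\{1,3,4,6,7\}$ with $p<N$. If none of the pairs $\{p,p+1\}$, $p\in I$, belongs to $D$, then the positions $1$, $4$ and $7$ carry real eigenvalues. Lemma \ref{constraints} therefore gives, for almost every $y\in\Sigma_\delta$,
$$
w(y)\ \leq\ \sum_{p\in I}w(\tau_py)+\sum_{M:\ 1,4,7\text{ single}}W_M^\eta(y).
$$
Here the matchings are indexed by the coordinates of $y$. By continuity the inequality holds at $y^*$. There the last sum vanishes, because two of $\la_1,\la_4,\la_7$ coincide. Moreover $w(\tau_py^*)=q\,w(y^*)$ for every $p\in I$. We obtain $1\leq5q$, a contradiction.

For $O(N)$, the weight $W_M^\eta$ in Lemma \ref{constraints}(b) is replaced by $\frac12(W_M^++W_M^-)$, and the argument is unchanged.
\end{proof}

To remove the words ``of Schur type'', it would be enough to extend Step 2 above to invariant measures in which several conjugate pairs are interlaced. We have not proved such an extension.

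\appendix
\section{The quaternionic case}

We complete the table of the introduction. The argument is that of \cite{DedieuShub}, and the angular integral is the one behind the quaternionic Kostlan theorem of \cite{Rider,Dubach}.

\begin{proposition}\label{quaternion}
Let $A\in GL_N(\mathbb H)$ and let $U$ be Haar distributed on the compact symplectic group $Sp(N)$. Choose one of the $N!$ quaternionic flags fixed by $UA$, with probability proportional to $w(a)^4$, where $a$ lists the moduli of the eigenvalues in the corresponding order. Then the chosen flag is uniform. In particular, the set of moduli has the same law as the set of pivots of $A$ at a uniform flag.
\end{proposition}

\begin{proof}
The $N$ conjugacy classes of eigenvalues are almost surely distinct, by analyticity, as one sees by taking $A$ and $U$ diagonal. Apply Lemma \ref{area} to complete quaternionic flags. The diagonal entries are $h_pa_p$, with $h_p$ independent uniform unit quaternions. They are conjugate to $\zeta_p=a_pe^{i\theta_p}$, where $\theta_p$ has density $\frac2\pi\sin^2\theta$ on $(0,\pi)$. The Jacobian is
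$$
w(a)^{-4}\prod_{i<j}|\zeta_i-\zeta_j|^2\,|\zeta_i-\bar\zeta_j|^2 .
$$
Up to sign, the product is a Vandermonde determinant of size $2N$ divided by $\prod(\zeta_p-\bar\zeta_p)$. In its Laplace expansion, $S_{jk}(\zeta_p,\bar\zeta_p)$ has mean $a_p^{2j}$ if $k=j+1$, and mean zero otherwise. Only the assignments of the exponents in pairs $(0,1),(2,3),\dots$ survive, and they all have the same sign. The mean of the product is thus $\sum_\sigma w(\sigma a)^4$. Multiplying the mean Jacobian by the probability $w(a)^4/\sum_\sigma w(\sigma a)^4$ gives density $1$.
\end{proof}

\end{document}
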